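\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Regulating a multi-server queue by prices that move during service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Customers arrive at $c$ servers in a Poisson stream. While being served, each of them privately observes a nonincreasing random marginal utility and decides when to leave. For one server, the best price that depends only on the service duration is known to be quadratic. This paper studies a different regulation: the price per minute decays at a constant rate $\delta$, and it is pushed up by an ascending auction whenever an arrival finds all servers busy. Suppose that marginal utility is at most $\kappa$ and falls at a rate between $\delta>0$ and $\Delta$. Then leaving myopically is a dominant strategy, nobody waits, and the welfare rate of the whole system is within $\kappa\left(\frac{3\Delta}{2\delta}-1\right)$ of a fluid bound which not even a clairvoyant planner can exceed. This holds for every $c$, every arrival rate and every law of the marginal utility in this class, although the rule uses no parameter except $\delta$. Downward jumps are allowed under a slope condition on the demand curve. In contrast, when capacity is scarce, waiting is costly and the arrival rate is proportional to $c$, every duration-only price loses at least order $\sqrt c$. In the same regime, if there is no minimal rate of decline but densities and hazard rates are regular, the rule with $\delta=0$ loses $O(\log c)$. An example shows that no non-anticipating policy improves this order.
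\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} 60K25, 90B22, 91B26.

\section{Introduction}
Since Naor \cite{Naor}, the usual remedy for overuse of a queue has been to charge each customer for the delay he causes. When customers choose how long to be served, the charge has to depend on the service duration. Models with discretionary service times are studied in \cite{Ha,Hopp,Tong,Feldman}. More recently, \cite{Lin} lets the price depend on the waiting time, and \cite{EKT} combines the choice of service depth with priorities in a single-server queue.

Jacobovic \cite{Jacobovic} introduced customers who do not fix their service time in advance. Each of them watches a nonincreasing stochastic marginal utility and solves a stopping problem. For a single server, he proved that the best price among those determined by the duration alone is quadratic and equals the expected externality computed in \cite{HavivRitov}. He also observed that this price is not optimal among state-dependent prices, and he asked what happens with several servers. The leading application of that paper, a parking facility billed through a phone application, has many servers and can change its price at any moment. It is therefore natural to ask how close to the unrestricted social optimum such a facility can be brought by prices.

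The closest answers come from the literature on reusable resources, where $c$ units are rented for exogenous durations and the loss is measured against a fluid bound of order $c$. Static policies lose $O(\sqrt c)$ \cite{Levi}. Balseiro, Ma and Zhang \cite{BMZ} show that the best entry prices depending on the number of free units lose order $c^{1/3}$, up to logarithmic factors, when valuations are continuous and regular. The same exponent appears in the queueing model of \cite{Kim}. With finitely many types and an overload condition, admission control attains logarithmic loss \cite{XGK}. These policies are computed from the demand distribution, and they act on a customer only when he arrives.

The starting point here is that customers who decide dynamically can be regulated \emph{while they are in service}. When the facility is full, some customer in it usually values the next minute at little more than the going price, and a small price increase makes him leave. The difficulty is in bringing the price down again. If it falls quickly, customers gain by sitting out the peaks, and their behaviour depends on their beliefs about one another. If it falls slowly, servers stand idle. The rule proposed below lets the price fall exactly as fast as marginal utility is guaranteed to fall.

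The main result, Theorem \ref{thm:main}, assumes that marginal utility is bounded, that it has a minimal rate of decline, and that the demand curve satisfies a slope condition. It states that the loss of this rule is at most an explicit constant which depends neither on the number of servers nor on the arrival rate. The comparison is with all policies, including those that use a waiting room, interrupt service and know the future. No Markov structure is assumed. For large systems with scarce capacity and costly waiting there are three further results. Theorem \ref{thm:local} needs the slope condition only near the market-clearing price. Theorem \ref{thm:lower} shows that duration-only prices lose at least order $\sqrt c$. If all customers value a first stretch of service well above that price, the same is true of every policy which fixes durations at the start of service without foreseeing arrivals. Theorem \ref{thm:log} treats a regular class of marginal utilities with no minimal rate of decline, for which the worst-case order of the loss is $\log c$.

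Selling a congested resource by a running auction is an old idea. The auction used here is the ascending one analysed by Vickrey \cite{Vickrey}. Spot markets for network and computing capacity appear in \cite{MMV,AKK}, and \cite{HK} describes a system in which a tenant pays the time integral of a contestable price. The contribution of the present paper is the matching of the price decay to the decline of marginal utility, together with the welfare guarantees. The two-stage method of \cite{Jacobovic} relies on the Pollaczek--Khinchine formula, which has no counterpart for several servers. It is replaced by a comparison with an infinite-server system observed along a falling price line, followed by a recursion in the number of servers.

Section \ref{sec:model} describes the model and Section \ref{sec:planner} the planner's problem. Section \ref{sec:main} defines the rule and states the main result, which is proved in Section \ref{sec:proof}. Section \ref{sec:cases} applies it to examples from \cite{Jacobovic}. Section \ref{sec:flat} deals with the case $\delta=0$, and Section \ref{sec:future} lists open questions. The remaining proofs are in the Appendix.

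Throughout, $a\wedge b\equiv\min\{a,b\}$, $a\vee b\equiv\max\{a,b\}$ and $a^+\equiv a\vee0$. The symbol $\Pi(z)$ denotes a Poisson random variable with mean $z$. The Mecke formula \cite[Chapter 4]{LP} is used repeatedly: if $\mathcal P$ is a Poisson process with mean measure $\nu$ and $F\geq0$ is measurable, then
\[
E\sum_{\omega\in\mathcal P}F\left(\omega,\mathcal P\setminus\{\omega\}\right)=\int EF(\omega,\mathcal P)\,\nu(d\omega)\,.
\]

\section{Model description}\label{sec:model}
A facility has $c\geq1$ identical servers and an unlimited waiting room, and it is empty at time zero. Customers arrive at the points $a_i$ of a Poisson process with rate $\lambda$. Let $V,V_1,V_2,\ldots$ be iid nonincreasing right-continuous processes, independent of the arrivals, such that $0<V(0)\leq\kappa$ for a constant $\kappa$. If customer $i$ is served for $s$ minutes and spends $w$ further minutes in the facility, his contribution to social welfare is
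\[
\int_0^sV_i(u)\,du-\gamma w\,,
\]
where $\gamma\geq0$. His utility is this amount less his payment. He observes $V_i(u)$ privately once he has received $u$ minutes of service; in particular, he knows $V_i(0)$ on arrival. He may leave at any time and does not return. As in \cite{Jacobovic}, an operating cost of the server can be passed on to the customer and absorbed into $V_i$.

For $x\geq0$ define
\[
S(x)\equiv\inf\{s\geq0;\,V(s)\leq x\}\,,\qquad D(x)\equiv\lambda ES(x)\,,
\]
and assume that $D(0)<\infty$. Note that $V(s)>x$ if and only if $s<S(x)$. The function $D$ is the \emph{demand curve}: it gives the mean number of servers that would be occupied at a constant price of $x$ per minute if capacity were unlimited.

Two conditions will be used. The first has a parameter $\delta\geq0$, and the second a parameter $\Delta\geq\delta$ with $\Delta>0$.
\begin{description}
\item[(A)] $V(s')\leq V(s)-\delta(s'-s)$ whenever $0\leq s\leq s'<S(0)$.
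\item[(B)] $\displaystyle ES(x)-ES(y)\geq\frac1\Delta\int_x^yP\left(V(0)>v\right)dv$ whenever $0\leq x<y$.
\end{description}
Condition (A) says that marginal utility falls at rate at least $\delta$ as long as it is positive. It is vacuous when $\delta=0$. Condition (B) holds if $V$ falls at rate at most $\Delta$, since then $S(x)-S(y)\geq(y\wedge V(0)-x)^+/\Delta$. Being a condition on expectations, it also allows jumps.

\section{The social planner's problem}\label{sec:planner}
A \emph{policy} specifies when each customer is served and when he leaves, subject to at most $c$ customers being served at once. Unless a restriction is stated, it may reject customers, interrupt and resume service, and depend on all arrival times and all paths $V_i$, future ones included. Its welfare $W$ is the lower limit, as $T\to\infty$, of $1/T$ times the expected welfare accumulated in $[0,T]$. Let $W^*$ be the supremum of $W$ over all policies. Whatever customers do under any price scheme constitutes a policy, so no regulation achieves more than $W^*$.

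Define
\begin{equation}\label{eq:benchmarks}
\Phi\equiv\int_0^\kappa\left[D(x)\wedge c\right]dx\,,\qquad H\equiv\int_0^\kappa E\left[\Pi(D(x))\wedge c\right]dx\,.
\end{equation}
The first is the usual fluid bound. The second is the expected sum of the $c$ highest positive marginal utilities in a stationary infinite-server system.

\begin{proposition}\label{prop:bounds}
\begin{enumerate}
\item[(i)] $W^*\leq\Phi$.
\item[(ii)] Every policy under which nobody waits satisfies $W\leq H$.
\item[(iii)] If $0\leq x_1\leq x_2\leq\kappa$ and $x_2-x_1\leq\gamma$, then
\[
W^*\leq H+\kappa E\left[c-\Pi(D(x_1))\right]^++\kappa E\left[\Pi(D(x_2))-c\right]^+\,.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

The \emph{loss} of a policy is $\Phi-W$. It is a rate for the whole facility, not a rate per server. Asymptotic statements refer to the \emph{large-system regime}. In this regime the law of $V$ and two constants $\gamma>0$ and $b>0$ are fixed, $\lambda=bc$ and $c\to\infty$. Capacity is scarce, in the sense that there is $x^*\in(0,\kappa)$ with
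\[
bES(x^*)=1\,,\quad\text{that is,}\quad D(x^*)=c\,.
\]
Thus $x^*$ is the market-clearing price, and $\Phi$ is proportional to $c$.

\section{The main result}\label{sec:main}
Fix $\delta\geq0$. Under the \emph{meter rule}, every customer $i$ in the facility has a meter showing a number $m_i(t)\geq0$, and he pays at this rate per minute.
\begin{enumerate}
\item A meter shows zero when its owner arrives. Whenever it is positive, it falls at rate $\delta$.
\item An arrival who finds a free server takes it.
\item If an arrival finds all servers busy, an instantaneous auction is held among the $c+1$ customers present. A clock rises from zero, and every meter below the clock is raised with it. The clock stops when somebody leaves. The remaining customers are served and keep their raised meters.\footnote{Several customers may leave at the same reading. To define the rule under arbitrary behaviour, agree that an auction in which nobody ever leaves ends with the removal of all participants.}
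\end{enumerate}
Nobody waits under this rule. A customer is \emph{myopic} if he leaves as soon as his marginal utility is not above his meter, whether or not this happens during an auction.

\begin{proposition}\label{prop:dominant}
Under (A), being myopic maximizes a customer's realized utility for every realization of the model and every choice of strategies by the other customers.
\end{proposition}
\begin{proof}
Let $\sigma$ be the moment at which myopic customer $i$ leaves. Before $\sigma$, his net utility rate $V_i(t-a_i)-m_i(t)$ is positive, so leaving earlier does not help. Suppose he is still present at $t>\sigma$. If $V_i(t-a_i)\leq0$, the net rate is nonpositive. Otherwise, since a meter never falls faster than $\delta$, (A) gives
\[
V_i(t-a_i)\leq V_i(\sigma-a_i)-\delta(t-\sigma)\leq m_i(\sigma)-\delta(t-\sigma)\leq m_i(t)\,.
\]
Hence staying longer does not help either.
\end{proof}

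Let $W_\delta$ be the welfare of the meter rule with myopic customers.

\begin{theorem}\label{thm:main}
Assume (A) and (B) with $0<\delta\leq\Delta$. Then, for every $c\geq1$, $\lambda>0$ and $\gamma\geq0$,
\begin{equation}\label{eq:main}
0\leq W^*-W_\delta\leq\Phi-W_\delta\leq\kappa\left(\frac{3\Delta}{2\delta}-1\right).
\end{equation}
Moreover,
\begin{equation}\label{eq:ratio}
W_\delta\geq\left[1-\frac1c\sum_{j=1}^c\left(1-\frac\delta\Delta\right)^j\right]H\geq\max\left\{\frac\delta\Delta\,,\,1-\frac{\Delta-\delta}{\delta c}\right\}H\,.
\end{equation}
\end{theorem}

The planner needs to know only a valid lower rate $\delta$. He needs neither $\lambda$, $\gamma$, $\kappa$, $\Delta$ nor the law of $V$. The customers need no beliefs about one another, and a myopic customer is never removed against his will and never pays more for a minute than it is worth to him.

In a large system, only the slope of demand at the market-clearing price matters.

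\begin{theorem}\label{thm:local}
In the large-system regime, assume (A) with $\delta>0$, and assume that the inequality in (B) holds for all $x<y$ in some neighbourhood of $x^*$. Then $\Phi-W_\delta=O(1)$,
\[
\limsup_{c\to\infty}\,(W^*-W_\delta)\leq x^*\left(\frac\Delta\delta-1\right)\qquad\text{and}\qquad\liminf_{c\to\infty}\,(\Phi-W^*)\geq\frac\delta{2b}\,.
\]
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The local form of (B) holds for some $\Delta$ whenever $ES(\cdot)$ has a continuous nonzero derivative near $x^*$. The last inequality shows that, in this setting, no policy has a vanishing loss.

\subsection{Suboptimality of prices that are fixed in advance}
Under a price which depends only on the duration, as in \cite{Jacobovic}, service durations are iid and independent of the arrival times. A more flexible planner may quote a price schedule which depends on the state of the system when service begins. Call a policy \emph{committed} if service is never interrupted, each duration is fixed when that service begins, and the decisions made up to any time $t$ are independent of the arrivals after $t$. A committed policy may use the entire paths $V_i$ of all customers who have already arrived. Hence this class covers customers who stop dynamically, on the basis of their own marginal utility, against a schedule quoted at the start of service.

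\begin{theorem}\label{thm:lower}
In the large-system regime there is $k>0$ such that the following hold for all large $c$.
\begin{enumerate}
\item[(i)] Every policy whose service durations are iid and independent of the arrival times has loss at least $k\sqrt c$.
\item[(ii)] If $V(2u)\geq x^*+\eta$ almost surely for some constants $u,\eta>0$, then every committed policy has loss at least $k\sqrt c$.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

When Theorem \ref{thm:local} and part (ii) both apply, observing the state does not by itself improve the order $\sqrt c$. The reduction to a constant comes from changing the price of customers who are already being served.

\section{Proof}\label{sec:proof}
Extend the marked arrival process $(a_i,V_i)$ to the whole time axis. Customers with $a_i<0$ are fictitious and do not enter the facility. For $x\geq0$ let
\begin{equation}\label{eq:M}
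M(t,x)\equiv\#\{i;\ a_i\leq t,\ V_i(t-a_i)>x\}\,.
\end{equation}
This count does not depend on the policy. It is stationary in $t$ and is distributed as $\Pi(D(x))$. Let $N(t,x)$ be the number of customers in service at time $t$ whose current marginal utility exceeds $x$. Under the meter rule, welfare accrues at rate $\int_0^\kappa N(t,x)\,dx$.

In this section (A) holds with $\delta>0$. For $0\leq x<y$, on the interval $[S(y),S(x))$ the process $V$ takes values in $(x,y\wedge V(0)]$. Therefore $S(x)-S(y)\leq(y\wedge V(0)-x)^+/\delta$. Taking expectations shows that $D$ is Lipschitz and that $d\equiv-D'$ satisfies
\begin{equation}\label{eq:d}
0\leq d(v)\leq\bar d(v)\equiv\frac\lambda\delta P\left(V(0)>v\right)\qquad\text{for almost every }v\geq0\,.
\end{equation}
In this notation, (B) says that $\bar d\leq(\Delta/\delta)d$ almost everywhere.

For $v\geq0$ and $k\geq0$ define
\[
q_k(v)\equiv P\big(M(u,v+\delta(t-u))<k\ \text{ for all }u\leq t\big)\,.
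\]
This probability does not depend on $t$. It is nondecreasing in $v$ and in $k$, and $q_0=0$. Finally, put
\[
\mu_k(x)\equiv\int_x^\kappa q_k(v)d(v)\,dv\,,\qquad n_k(x)\equiv E\left[\Pi(D(x))\wedge k\right],\qquad g_k\equiv n_k-\mu_k\,.
\]
The proof has three stages. The first shows that the rule serves, on average, at least $\mu_c(x)$ customers above each level $x$. The second shows that $\mu_c(x)$ is close to $n_c(x)$. The third compares $H$ with $\Phi$.

\subsection{A tagged customer}
\begin{lemma}\label{lem:tagged}
Under (A) with $\delta>0$, $\ H-W_\delta\leq\int_0^\kappa g_c(x)\,dx$.
\end{lemma}
\begin{proof}
Consider a customer who arrives at $a\in[0,t]$ with $V(t-a)=v>0$. Take $v'\in(0,v)$ and let $\ell(u)\equiv v'+\delta(t-u)$. By (A), $V(u-a)>\ell(u)$ for all $u\in[a,t]$. Suppose that the count \eqref{eq:M}, computed without him, satisfies $M(u,\ell(u))<c$ for all $u\leq t$.

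Then his meter stays at or below $\ell$ until time $t$. Indeed, it starts at zero. Between auctions it either equals zero or falls as fast as $\ell$ does. In an auction at time $u\leq t$ he faces $c$ other participants. At least one of them has marginal utility at most $\ell(u)$, so the clock stops at or below $\ell(u)$. Consequently, he is still in service at time $t$.

Letting $v'\uparrow v$, he is in service at $t$ with probability at least $q_c(v-)$. The Mecke formula yields
\[
EN(t,x)\geq\lambda\int_0^tE\left[q_c(V(s)-)\,1_{\{V(s)>x\}}\right]ds\,,
\]
where $q_c(V(s)-)$ denotes the left limit of $q_c$ at the point $V(s)$. The measure $\lambda\int_0^\infty P(V(s)\in\cdot)\,ds$ gives mass $D(y)$ to $(y,\infty)$ for every $y\geq0$, so it has density $d$ on $(0,\infty)$. Also, $q_c$ has only countably many jumps. Hence $\liminf_{t\to\infty}EN(t,x)\geq\mu_c(x)$. Integrate over $x$, apply Fatou's lemma, and use $H=\int_0^\kappa n_c(x)\,dx$.
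\end{proof}

\subsection{A recursion in the number of servers}
\begin{lemma}\label{lem:recursion}
Under (A) with $\delta>0$, for every $k\geq1$ and $x\in[0,\kappa]$,
\begin{equation}\label{eq:key}
g_k(x)\leq\int_x^\kappa\left[q_k(v)-q_{k-1}(v)\right]\left[\bar d(v)-d(v)\right]dv\,.
\end{equation}
\end{lemma}
\begin{proof}
For $u\leq0$ let $\ell(u)\equiv x-\delta u$ and $Y(u)\equiv M(u,\ell(u))$. By (A), and because $\ell\geq0$, a customer who is at or below the line $\ell$ remains so until time zero. Thus customer $i$ is ever counted in $Y$ only if $V_i(0)>\ell(a_i)$. In that case say that he \emph{enters} at $a_i$. He is then counted until he \emph{exits}, at the first time $u$ at which $V_i(u-a_i)\leq\ell(u)$.

The entry times have mean measure $\alpha(du)=\delta\bar d(\ell(u))\,du$ on $(-\infty,0]$, whose total mass is at most $\lambda\kappa/\delta$. Let $\beta$ be the mean measure of the exit times on $(-\infty,0]$. Since $\alpha(-\infty,u]-\beta(-\infty,u]=EY(u)=D(\ell(u))$,
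\[
\beta(du)=\delta\left[\bar d(\ell(u))-d(\ell(u))\right]du\,.
\]
Let $\tau_k\equiv\inf\{u\leq0;\,Y(u)\geq k\}$, with $\inf\emptyset=\infty$ and $\tau_0=-\infty$. By the definition of $q_k$,
\[
P(\tau_k>u)=q_k(\ell(u))\,,\qquad u\leq0\,.
\]
Furthermore, $Y(\tau_k\wedge0)\geq Y(0)\wedge k$. Therefore $n_k(x)$ is at most the expected number of entries minus the expected number of exits in $(-\infty,\tau_k\wedge0]$.

Both expectations are handled by the Mecke formula. Add one customer, and let $\tau_k'$ be the resulting value of $\tau_k$. If he enters at $u$, the path of $Y$ before $u$ is unchanged, so $u\leq\tau_k'$ if and only if $u\leq\tau_k$. The expected number of entries is thus $\int P(\tau_k\geq u)\,\alpha(du)$. Next, one customer raises $Y$ by at most one, so $\tau_k'\geq\tau_{k-1}$. The expected number of exits is thus at least $\int P(\tau_{k-1}\geq u)\,\beta(du)$. As $\alpha$ and $\beta$ have no atoms,
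\begin{align*}
n_k(x)&\leq\int_{-\infty}^0q_k(\ell(u))\,\alpha(du)-\int_{-\infty}^0q_{k-1}(\ell(u))\,\beta(du)\\
&=\int_x^\kappa\left\{q_k(v)\bar d(v)-q_{k-1}(v)\left[\bar d(v)-d(v)\right]\right\}dv\,.
\end{align*}
Subtracting $\mu_k(x)$ gives \eqref{eq:key}.
\end{proof}

Now assume (B) as well, and write
\[
\theta\equiv\frac\Delta\delta-1\,,\qquad r\equiv\frac\theta{1+\theta}=1-\frac\delta\Delta\,,\qquad p_k(x)\equiv n_k(x)-n_{k-1}(x)=P\left(\Pi(D(x))\geq k\right).
\]
Since $\bar d-d\leq\theta d$, Lemma \ref{lem:recursion} gives $g_k\leq\theta(\mu_k-\mu_{k-1})=\theta(p_k-g_k+g_{k-1})$, that is,
\begin{equation}\label{eq:recursion}
g_k\leq r\,(g_{k-1}+p_k)\,.
\end{equation}
Starting from $g_0=0$, it follows that
\begin{equation}\label{eq:solved}
g_c(x)\leq\sum_{j=1}^cr^jp_{c-j+1}(x)\,.
\end{equation}
Here $r^j$ is nonincreasing in $j$ and $p_{c-j+1}(x)$ is nondecreasing in $j$. By Chebyshev's sum inequality, the right side is at most $c^{-1}\big(\sum_{j=1}^cr^j\big)n_c(x)$. Together with Lemma \ref{lem:tagged} and $\sum_{j=1}^cr^j\leq(cr)\wedge\theta$, this proves \eqref{eq:ratio}. The right side of \eqref{eq:solved} is also at most $\theta$, so
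\begin{equation}\label{eq:HW}
H-W_\delta\leq\kappa\theta\,.
\end{equation}

\subsection{Comparison with the fluid bound}
Let $\Gamma$ be the $c$'th point of a Poisson process with unit rate. Optional stopping gives $E[\Pi(z)\wedge c]=E[z\wedge\Gamma]$. Hence
\begin{equation}\label{eq:psi}
\Phi-H=\int_0^\kappa\psi(D(v))\,dv\,,\qquad\psi(z)\equiv z\wedge c-E[z\wedge\Gamma]\geq0\,.
\end{equation}
Since $\bar d$ is nonincreasing, \eqref{eq:d} and (B) imply $D(v)\leq\kappa\bar d(v)\leq(\kappa\Delta/\delta)d(v)$ almost everywhere. The substitution $z=D(v)$ then gives
\[
\Phi-H\leq\frac{\kappa\Delta}\delta\int_0^\infty\frac{\psi(z)}z\,dz\,.
\]
For $R\geq y>0$ one has $\int_0^R(z\wedge y)z^{-1}dz=y+y\log(R/y)$. As $E\Gamma=c$ and $\Gamma$ has an exponential tail, letting $R\to\infty$ yields
\[
\int_0^\infty\frac{\psi(z)}z\,dz=E[\Gamma\log\Gamma]-c\log c=c\left[\Psi(c+1)-\log c\right]\leq\frac12\,.
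\]
Here $\Psi$ is the digamma function, and the last step is the classical bound $\Psi(c+1)\leq\log c+\frac1{2c}$. Thus $\Phi-H\leq\kappa\Delta/(2\delta)$. Adding \eqref{eq:HW} and using Proposition \ref{prop:bounds}(i) gives \eqref{eq:main}. This completes the proof of Theorem \ref{thm:main}. \hfill$\blacksquare$

\begin{remark}\normalfont
The personal meters can be replaced by a single public meter, which starts at zero, falls at rate $\delta$ while positive, and is raised by the auctions. In the proof of Lemma \ref{lem:tagged}, auctions held before the tagged customer arrives also stop at or below $\ell$, so the public meter is at or below $\ell$ when he arrives. Hence Proposition \ref{prop:dominant} and Theorems \ref{thm:main} and \ref{thm:local} remain valid when all customers present pay the same price per minute.
\end{remark}

\section{Special cases}\label{sec:cases}
The following three families are taken from \cite{Jacobovic}, where the optimal duration-only price for one server is found by numerical search.

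\subsection{A linear marginal value}
Let $V(s)=(\Theta-s)^+$, where $\Theta$ has an arbitrary distribution on $(0,\kappa]$. Then $\delta=\Delta=1$. By \eqref{eq:ratio} and Proposition \ref{prop:bounds}(ii), $W_\delta=H$. So the meter rule is exactly optimal among policies without waiting, and its loss is at most $\kappa/2$. In the large-system regime, Theorem \ref{thm:local} gives $W^*-W_\delta\to0$, while $W^*$ grows linearly in $c$.

\subsection{A Markov modulated fluid flow}
Let $V(s)=\kappa-\int_0^su_{J(t)}\,dt$, where $J$ is a finite Markov chain and the rates $u_j$ are positive. Theorem \ref{thm:main} applies with $\delta=\min_ju_j$ and $\Delta=\max_ju_j$. Neither the rule nor the bound involves the generator of $J$. Since $V(s)\geq\kappa-\Delta s$, the assumption of Theorem \ref{thm:lower}(ii) also holds. Thus, in the large-system regime, the meter rule has bounded loss while every committed policy loses at least order $\sqrt c$.

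\subsection{A constant minus a subordinator}
Let $V=\kappa-J$, where $J$ is a subordinator with drift $\delta>0$. Then (A) holds. The potential measure of a subordinator with positive drift has a continuous and strictly positive density $\phi$ on $[0,\infty)$, with $\phi(0)=1/\delta$ \cite[Theorem III.5]{Bertoin}. Since $ES(x)=\int_0^{\kappa-x}\phi(y)\,dy$ for $x\in[0,\kappa]$, condition (B) holds with $\Delta=1/\min_{[0,\kappa]}\phi$. Hence Theorem \ref{thm:main} applies whatever the L\'evy measure is.

\section{Marginal utility with no minimal rate of decline}\label{sec:flat}
If $V$ can stay constant at a positive level, (A) holds only with $\delta=0$. The meter rule then has no parameter at all: each customer pays, per minute, the highest clock reading that he has survived. Proposition \ref{prop:dominant} still applies. The argument of Section \ref{sec:proof} does not, and the following regularity condition is used instead.
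\begin{description}
\item[(C)] $V(0)$ has a density on $(0,\kappa)$ with values in some $[f_0,f_1]\subset(0,\infty)$. For $x\in[0,\kappa)$ and $s\geq0$,
\[
P\left(V(s)>x\right)=P\left(V(0)>x\right)\exp\left(-\int_0^sh(u,x)\,du\right),
\]
where $h$ takes values in some $[h_0,h_1]\subset(0,\infty)$ and $|h(s,x)-h(s,y)|\leq h_2|x-y|$ for a constant $h_2$.
\end{description}
Thus $h(\cdot,x)$ is the hazard rate of the duration chosen at the constant price $x$. An example is $V(s)=\Theta1_{\{s<Z\}}$, where $\Theta$ has a density as above and $Z$ is independent of $\Theta$ with a hazard rate bounded away from zero and infinity.

Call a policy \emph{non-anticipating} if its decisions at time $t$ depend only on the arrivals up to $t$, on the values $V_i(s)$ for $s$ up to the service attained by those customers, and on independent randomization. The meter rule with myopic customers is non-anticipating.

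\begin{theorem}\label{thm:log}
Consider the large-system regime.
\begin{enumerate}
\item[(i)] Under (C), $\ \Phi-W_0=O(\log c)$.
\item[(ii)] Let $b=2$ and $V(s)=\Theta1_{\{s<Z\}}$, where $\Theta\sim U(0,1)$ and $Z\sim\exp(1)$ are independent. Then (C) holds, and there is $k>0$ such that for all large $c$ every non-anticipating policy has loss at least $k\log c$.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The demand curve in (ii) is linear and satisfies (B) with $\Delta=1$. So the assumption $\delta>0$ cannot be dropped from the bounded-loss statements of Theorems \ref{thm:main} and \ref{thm:local}. Part (i) does not conflict with the lower bound of order $c^{1/3}$ in \cite{BMZ}, because in that model a service cannot be ended early.

\section{Future research}\label{sec:future}
\begin{enumerate}
\item Is the term $x^*(\Delta/\delta-1)$ in Theorem \ref{thm:local} an unavoidable cost of dominant strategies, at least up to a constant factor?
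\item For a fixed number of servers and a small $\gamma$, a waiting room is valuable. How should it be combined with a running price?
\item Lemma \ref{lem:recursion} relies on the Mecke formula. Does the loss remain bounded under renewal arrivals?
\item Does Theorem \ref{thm:log}(i) hold without assumptions on hazard rates?
\end{enumerate}

\section*{Appendix}
Below, $B(t)$ is the number of customers in service and $Q(t)$ is the number of the other customers in the facility.

\subsection*{Proof of Proposition \ref{prop:bounds}}
Under any policy, welfare accrues at a rate of at most $\int_0^\kappa N(t,x)\,dx-\gamma Q(t)$. Clearly $N(t,x)\leq c$. Also, a customer is counted in $N(\cdot,x)$ for a total time of at most his own $S(x)$, so $E\int_0^TN(t,x)\,dt\leq TD(x)$. This proves (i). If nobody waits, then $N(t,x)\leq M(t,x)\wedge c$, which proves (ii).

For (iii), let $\pi(t)$ be the point of $[x_1,x_2]$ nearest to $\inf\{x\geq0;\,M(t,x)\leq c\}$. Fix a policy and a horizon $T$. Let $\mathcal S_i$ be the set of times in $[0,T]$ at which customer $i$ is served, $s_i$ its measure, and $w_i$ his waiting time up to $T$. The sets $\mathcal S_i\setminus[a_i,a_i+s_i]$ and $[a_i,a_i+s_i]\setminus\mathcal S_i$ have the same measure, which is at most $w_i$. Since $\pi$ varies by at most $\gamma$,
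\[
\int_{a_i}^{a_i+s_i}\pi(t)\,dt\leq\int_{\mathcal S_i}\pi(t)\,dt+\gamma w_i\,.
\]
Therefore
\[
\int_0^{s_i}V_i(u)\,du-\gamma w_i\leq\int_{\mathcal S_i}\pi(t)\,dt+\int_{a_i}^T\left[V_i(t-a_i)-\pi(t)\right]^+dt\,.
\]
Summing over the customers, the welfare in $[0,T]$ is at most the integral over $t\in[0,T]$ of
\begin{align*}
c\pi(t)+\int_{\pi(t)}^\kappa M(t,x)\,dx&=\int_0^\kappa\left[M(t,x)\wedge c\right]dx+\int_0^{\pi(t)}\left[c-M(t,x)\right]^+dx\\
&\quad+\int_{\pi(t)}^\kappa\left[M(t,x)-c\right]^+dx\,.
\end{align*}
By the choice of $\pi$, the second term on the right vanishes unless $\pi(t)=x_1$, and the third vanishes unless $\pi(t)=x_2$. They are thus bounded by $\kappa[c-M(t,x_1)]^+$ and $\kappa[M(t,x_2)-c]^+$, respectively. Taking expectations proves (iii). \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{thm:local}}
Since $D(x^*)>0$, one can choose $0<x_1<x^*<x_2<\kappa$ such that $x_2-x_1\leq\gamma$, $P(V(0)>x_2)>0$, and the inequality in (B) holds on $[x_1,x_2]$. Almost everywhere on this interval, $\bar d-d\leq\theta d$ and $d\geq k_0\lambda$, where $k_0\equiv P(V(0)>x_2)/\Delta$. In particular, $D(x_1)/c>1>D(x_2)/c$, and these ratios do not depend on $c$. Poisson tail bounds and Proposition \ref{prop:bounds}(iii) give
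\begin{equation}\label{eq:WH}
W^*\leq H+o(1)\,.
\end{equation}

Let $n\equiv\lceil\sqrt c\,\rceil$ and $c-n<k\leq c$. For $v<x_1$,
\[
q_k(v)-q_{k-1}(v)\leq q_c(x_1)\leq P\left(\Pi(D(x_1))<c\right).
\]
For $v>x_2$,
\[
q_k(v)-q_{k-1}(v)\leq1-q_{k-1}(x_2)\leq\frac{\lambda\kappa}\delta P\left(\Pi(D(x_2))\geq c-n-1\right).
\]
To see the last inequality, take $x=x_2$ in the proof of Lemma \ref{lem:recursion}. The process $Y$ can reach $k-1$ only at an entry which finds at least $k-2$ others. At each fixed time, $Y$ is Poisson with mean at most $D(x_2)$, so the Mecke formula bounds the expected number of such entries as claimed.

Both bounds are exponentially small in $c$, and $0\leq\bar d-d\leq\lambda/\delta$. Hence the part of the integral in \eqref{eq:key} outside $[x_1,x_2]$ is at most an exponentially small number $e_c$, uniformly in $x$ and in $k\in(c-n,c]$. The derivation of \eqref{eq:recursion} now gives $g_k\leq r(g_{k-1}+p_k)+e_c$ for these $k$. Iterating $n$ times and using $g_{c-n}\leq c$,
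\[
g_c(x)\leq r^nc+\theta P\left(\Pi(D(x))>c-n\right)+ne_c\,.
\]
For each $x>x^*$ the probability tends to zero. By Lemma \ref{lem:tagged} and bounded convergence,
\begin{equation}\label{eq:localHW}
\limsup_{c\to\infty}\,(H-W_\delta)\leq\theta x^*\,.
\end{equation}

It remains to estimate \eqref{eq:psi}. The identity $\int_0^R(z\wedge y)\,dz=yR-y^2/2$ for $R\geq y$ gives $\int_0^\infty\psi(z)\,dz=\mathrm{Var}(\Gamma)/2=c/2$. Also, $\psi(z)$ equals $E(z-\Gamma)^+$ for $z\leq c$ and $E(\Gamma-z)^+$ for $z\geq c$. So the values $v\notin[x_1,x_2]$ contribute $o(1)$ to \eqref{eq:psi}, and $\int_{D(0)}^\infty\psi(z)\,dz=o(1)$. Substitute $z=D(v)$, using $d\leq\lambda/\delta$ on $[0,\kappa]$ and $d\geq k_0\lambda$ on $[x_1,x_2]$. This gives
\begin{equation}\label{eq:localPH}
\frac\delta{2b}-o(1)\leq\Phi-H\leq\frac1{2bk_0}+o(1)\,.
\end{equation}
All three assertions follow from \eqref{eq:WH}, \eqref{eq:localHW} and \eqref{eq:localPH}. \hfill$\blacksquare$

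\subsection*{Proof of Theorem \ref{thm:lower}}
Since $D(x^*)=c$, one has $\Phi=cx^*+\lambda E\int_0^\infty[V(s)-x^*]^+ds$. Let $s_i$ be the service attained by customer $i$ at time $T$. Then $T\Phi$ minus the expected welfare in $[0,T]$ equals
\begin{equation}\label{eq:lagrange}
E\int_0^T\left\{x^*\left[c-B(t)\right]+\gamma Q(t)\right\}dt+E\sum_{0\leq a_i\leq T}\zeta_i\,,
\end{equation}
where
\[
\zeta_i\equiv\int_0^\infty\left[V_i(s)-x^*\right]^+ds-\int_0^{s_i}\left[V_i(s)-x^*\right]ds\geq0\,.
\]

(i) Let $\rho$ be $\lambda$ times the mean duration. The time average of $EB(t)$ is at most $\rho$. The number of customers in the facility is at least the number in the infinite-server system with the same arrivals and durations. Hence $\liminf_{t\to\infty}EQ(t)\geq E[\Pi(\rho\wedge c)-c]^+$. If $\rho\leq c-\sqrt c$, then by \eqref{eq:lagrange} the loss is at least $x^*\sqrt c$. Otherwise it is at least $\gamma E[\Pi(c-\sqrt c)-c]^+$, which is of order $\sqrt c$ by the central limit theorem.

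(ii) Call a customer \emph{short} if he leaves by time $T$ with at most $u$ minutes of service. A short customer has $\zeta_i\geq\eta u$. Let $L\equiv B+Q$. For $t\in[0,T-u]$ write
\[
L(t+u)=K_t+A_t-R_t\,.
\]
Here $K_t$ is $L(t)$ less the number of services in progress at $t$ that are due to end by $t+u$, $A_t$ is the number of arrivals in $(t,t+u]$, and $R_t$ counts all other departures in $(t,t+u]$. Every customer counted in $R_t$ is short. As the policy is committed, $A_t$ is independent of $K_t$. Therefore, for some $k'>0$ and all large $c$,
\[
E|L(t+u)-c|+ER_t\geq\inf_zE|\Pi(\lambda u)-z|\geq k'\sqrt c\,.
\]
Now $|L-c|\leq(c-B)+Q$, and $\int_0^{T-u}R_t\,dt$ is at most $u$ times the number of short customers. Integrating over $t$ shows that \eqref{eq:lagrange} is at least $(x^*\wedge\gamma\wedge\eta)\,k'\sqrt c\,(T-u)$. Divide by $T$ and let $T\to\infty$. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{thm:log}(i)}
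The plan is to show that, on average, only $O(1/z)$ servers are not occupied by customers with marginal utility above $x^*-z$. The letter $C$ denotes constants which do not depend on $c$, $t$ or the level $x$.

By (C), for $0\leq x<x'<\kappa$,
\[
\left(f_0e^{-h_1s}-h_2s\right)(x'-x)\leq P\left(x<V(s)\leq x'\right)\leq(f_1+h_2s)e^{-h_0s}(x'-x)\,.
\]
Choose $s_0\in(0,1)$ such that the left side is at least $f_0(x'-x)/2$ for $s\leq s_0$. Integrating over $s$ gives constants $k_0,k_1>0$ with
\begin{equation}\label{eq:bilip}
k_0c\,(x'-x)\leq D(x)-D(x')\leq k_1c\,(x'-x)\,.
\end{equation}
In addition, $V(s)$ has no atoms in $(0,\kappa]$. So, almost surely, exactly one customer leaves in each auction.

\medskip\noindent\textbf{Step 1: The customers above a fixed level.}
Fix $x\in[0,\kappa)$. Call a customer \emph{high} while he is present with marginal utility above $x$, and call $x\vee m_i(t)$ his \emph{threshold}. The high customers and their thresholds evolve without reference to the other customers. They arrive at rate $\lambda_x\equiv\lambda P(V(0)>x)$ with threshold $x$, and each remains high as long as his marginal utility exceeds his threshold. The clock passes $x$ only when a high arrival finds $c$ high customers. In that case one of the $c+1$ leaves, and the other thresholds are raised to at least the final reading.

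Let $\mathcal H_t$ record, up to time $t$, the arrival times of high customers, the times at which each of them ceases to be high, and the final clock readings above $x$. Marginal utilities are nonincreasing and, as $\delta=0$, thresholds are nondecreasing. Hence, if customer $i$ is high at $t$, this record is unchanged when $V_i$ is replaced by any other nonincreasing path with $V_i(t-a_i)>x\vee m_i(t)$. So, given $\mathcal H_t$, the paths of the high customers are independent, each with the law of $V$ conditioned on this inequality. Thresholds are constant between high arrivals. Therefore, outside auctions, customers cease to be high one at a time with $\mathcal H_t$-intensity
\[
\Lambda(t)\equiv\sum_{i\text{ high at }t}h\left(t-a_i,x\vee m_i(t)\right)\leq h_1c\,.
\]
Put $I(t)\equiv c-N(t,x)$. This process increases by one with intensity $\Lambda(t)$ and decreases by one with intensity $\lambda_x1_{\{I(t)>0\}}$. The usual quadratic drift computation gives
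\begin{equation}\label{eq:drift}
-c^2\leq EI(T)^2-I(0)^2\leq E\int_0^T\left\{2I(t)\left[\Lambda(t)-\lambda_x\right]+(h_1+b)c\right\}dt\,.
\end{equation}

\medskip\noindent\textbf{Step 2: A likely event.}
Let $\varepsilon\equiv A\sqrt{(\log c)/c}$, with $A$ chosen below, and let $y\equiv x^*+\varepsilon$. Put $C_1\equiv k_1+1$. Choose $\eta\in(0,s_0]$ and then $C_2\geq1$ such that
\begin{equation}\label{eq:constants}
h_2(1+2b)\eta\leq\frac{bf_0}4\,,\qquad1+h_1C_1+h_2\leq\frac{bf_0C_2}4\,,\qquad\frac{bf_0\eta^2C_2}2\geq2C_1\,.
\end{equation}
Fix $t\geq c$ and $z\in[C_2\varepsilon,x^*]$, and consider the following events.
\begin{enumerate}
\item[$G_1$:] Every customer counted in $M(t,0)$ arrived after $t-c$.
\item[$G_2$:] $M(u,y)\leq c$ at every arrival time $u\in[t-c,t]$.
\item[$G_3$:] $M(t,y)\geq c-C_1c\varepsilon$.
\item[$G_4$:] The sum of $h(t-a_i,y)$ over the customers counted in $M(t,y)$ is at most $\lambda_y+c\varepsilon$.
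\item[$G_5$:] At most $2\lambda\eta$ customers arrive in $(t-\eta,t]$.
\item[$G_6$:] More than $C_1c\varepsilon$ customers arrive in $(t-\eta,t]$ and have $V_i(t-a_i)\in(x^*-\eta z,x^*]$.
\end{enumerate}
The event $G_1$ fails with probability at most $\lambda e^{-h_0c}/h_0$. By the Mecke formula, $G_2$ fails with probability at most $\lambda c\,P(\Pi(D(y))\geq c)$. By \eqref{eq:bilip}, $c-k_1c\varepsilon\leq D(y)\leq c-k_0c\varepsilon$. The sum in $G_4$ is a Poisson sum of bounded terms with mean $\lambda\int_0^\infty P(V(s)>y)h(s,y)\,ds=\lambda_y$ and variance $O(c)$. Chernoff bounds therefore show that each of $G_2,G_3,G_4$ fails with probability at most $Cc^2e^{-k'c\varepsilon^2}=Cc^{2-k'A^2}$ for large $c$, where $k'>0$ does not depend on $A$. The count in $G_6$ is Poisson with mean at least $\lambda f_0\eta^2z/2\geq2C_1c\varepsilon$. So the failure probabilities of $G_5$ and $G_6$ decay faster than every power of $c$. Fix $A$ so large that $G\equiv G_1\cap\cdots\cap G_6$ fails with probability at most $c^{-4}$ for all large $c$, uniformly in $t$ and $z$.

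\medskip\noindent\textbf{Step 3: The meters on this event.}
On $G_1\cap G_2$ the clock does not exceed $y$ during $[t-c,t]$. Thus all meters are at most $y$ at time $t$, and every customer counted in $M(t,y)$ is in service. Hence, on $G_1\cap G_2\cap G_3$,
\begin{equation}\label{eq:top}
N(t,x')=M(t,x')\ \text{ for all }x'\geq y\,,\qquad N(t,y)\geq c-C_1c\varepsilon\,.
\end{equation}
In particular, at most $C_1c\varepsilon$ customers in service have marginal utility at most $y$. On $G$, some customer described in $G_6$ has therefore left. His meter was above $x^*-\eta z>0$ when he did so, which means that the clock exceeded $x^*-\eta z$ at some time in $(t-\eta,t]$. It follows that every customer present at $t$ who arrived by $t-\eta$ has a meter above $x^*-\eta z$.

Take $x=x^*-z$ in Step 1. Among the at most $c$ customers counted in $M(t,y)$, those who arrived by $t-\eta$ have thresholds within $\varepsilon+\eta z$ of $y$. The rest number at most $2\lambda\eta$ and have thresholds within $\varepsilon+z$ of $y$. There are at most $C_1c\varepsilon$ other high customers. So on $G$, by \eqref{eq:constants},
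\begin{align*}
\Lambda(t)&\leq\lambda_y+c\varepsilon+h_2\left(c\varepsilon+c\eta z+2\lambda\eta z\right)+h_1C_1c\varepsilon\\
&\leq\lambda_y+\frac{\lambda f_0z}2\leq\lambda_x-\frac{\lambda f_0z}2\,.
\end{align*}

\medskip\noindent\textbf{Step 4: Integration over the levels.}
Since $I\leq c$ and $\Lambda\leq h_1c$, Steps 2 and 3 give, for $t\geq c$,
\[
E\left\{2I(t)\left[\Lambda(t)-\lambda_x\right]\right\}\leq-\lambda f_0z\,EI(t)+Cc^{-2}\,.
\]
Insert this into \eqref{eq:drift}, divide by $T$ and let $T\to\infty$. For $z\in[C_2\varepsilon,x^*]$ this yields
\[
\limsup_{T\to\infty}\frac1T\int_0^T\left[c-EN(t,x^*-z)\right]dt\leq\frac Cz\,.
\]
For $t\geq c$ and $x\in(x^*-C_2\varepsilon,y]$, \eqref{eq:top} gives $c-EN(t,x)\leq C_1c\varepsilon+1$. For $t\geq c$ and $x>y$, \eqref{eq:top} and the Cauchy--Schwarz inequality give $D(x)-EN(t,x)\leq C/c$. Integrating over $x$ with Fatou's lemma,
\[
\Phi-W_0\leq C\int_{C_2\varepsilon}^{x^*}\frac{dz}z+(C_2+1)\varepsilon\,(C_1c\varepsilon+1)+\frac{C\kappa}c=O(\log c)\,.
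\]
This proves part (i). \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{thm:log}(ii)}
Here $\kappa=1$, $h\equiv1$, $D(x)=2c(1-x)$ and $x^*=\frac12$. Fix a non-anticipating policy. Let $z\in[c^{-1/2},c^{-1/4}]$, $x\equiv\frac12-z$, $w\equiv1/(cz^2)\leq1$ and $I(t)\equiv c-N(t,x)$.

Customers with $\Theta>x$ arrive at rate $c(1+2z)$. Among those in service, marginal utilities drop to zero with intensity $N(t,x)$. Add fictitious drops with intensity $I(t)$. The real and fictitious drops together have constant intensity $c$ and no jumps in common with the arrivals. By Watanabe's characterization of Poisson processes, they form a Poisson process independent of the arrivals.

In the interval $(t,t+w]$, let $A_t$ be the number of arrivals with $\Theta>x$, $J_t$ the number of all drops and $F_t$ the number of fictitious ones. At time $t$ the facility holds at most $c+Q(t)$ customers with marginal utility above $x$. Hence $N(t+w,x)\leq c+Q(t)+A_t-(J_t-F_t)$, and so
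\[
I(t+w)+F_t+Q(t)\geq(J_t-A_t)^+\,.
\]
The variables $J_t$ and $A_t$ are independent and Poisson with means $z^{-2}$ and $z^{-2}+2z^{-1}$. As $z\to0$, $z(J_t-A_t)$ converges in distribution to a normal variable with mean $-2$ and variance $2$. Thus $E(J_t-A_t)^+\geq k'/z$ for an absolute constant $k'>0$ and all large $c$. Also, $EF_t=\int_t^{t+w}EI(s)\,ds$.

Let $\bar I_z$ and $\bar Q$ be the averages of $EI$ and $EQ$ over $[0,T]$, where $T\geq2$. Integrating over $t\in[0,T-w]$ gives $2\bar I_z+\bar Q\geq k'/(2z)$. By the proof of Proposition \ref{prop:bounds}(i), every level makes a nonnegative contribution to the loss. Hence $\Phi$ minus the average expected welfare in $[0,T]$ is at least
\[
\int_{c^{-1/2}}^{c^{-1/4}}\bar I_z\,dz+\gamma\bar Q\geq\frac{k'}{16}\log c+\left(\gamma-\frac{c^{-1/4}}2\right)\bar Q\,.
\]
The last term is nonnegative for large $c$, which proves part (ii). \hfill$\blacksquare$

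\begin{thebibliography}{99}
\bibitem{AKK} V. Abhishek, I. A. Kash and P. Key (2012). Fixed and market pricing for cloud services. arXiv:1201.5621.
\bibitem{BMZ} S. R. Balseiro, W. Ma and W. Zhang. Dynamic pricing for reusable resources: The power of two prices. \textit{Operations Research}, doi:10.1287/opre.2023.0475; arXiv:2308.13822.
\bibitem{Bertoin} J. Bertoin (1996). \textit{L\'evy Processes}. Cambridge University Press.
\bibitem{EKT} A. N. Elmachtoub, Y. Kanoria and J. Y. Tan (2026). Joint service depth and priority design in queueing systems. arXiv:2610.33334.
\bibitem{Feldman} P. Feldman and E. Segev (2022). The important role of time limits when consumers choose their time in service. \textit{Management Science} 68, 6666--6686.
\bibitem{Ha} A. Y. Ha (2001). Optimal pricing that coordinates queues with customer-chosen service requirements. \textit{Management Science} 47, 915--930.
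\bibitem{HK} T. Harith and A. Kaufmann (2026). LaissezCloud: Continuous resource renegotiation for the public cloud. arXiv:2604.22509.
\bibitem{HavivRitov} M. Haviv and Y. Ritov (1998). Externalities, tangible externalities, and queue disciplines. \textit{Management Science} 44, 850--858.
\bibitem{Hopp} W. J. Hopp, S. M. R. Iravani and G. Y. Yuen (2007). Operations systems with discretionary task completion. \textit{Management Science} 53, 61--77.
\bibitem{Jacobovic} R. Jacobovic (2022). Regulation of a single-server queue with customers who dynamically choose their service durations. \textit{Queueing Systems} 101, 245--290; arXiv:2001.07664.
\bibitem{Kim} J. Kim and R. S. Randhawa (2018). The value of dynamic pricing in large queueing systems. \textit{Operations Research} 66, 409--425.
\bibitem{LP} G. Last and M. Penrose (2017). \textit{Lectures on the Poisson Process}. Cambridge University Press.
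\bibitem{Levi} R. Levi and A. Radovanovi\'c (2010). Provably near-optimal LP-based policies for revenue management in systems with reusable resources. \textit{Operations Research} 58, 503--507.
\bibitem{Lin} C.-A. Lin, K. Shang and P. Sun (2023). Wait time-based pricing for queues with customer-chosen service times. \textit{Management Science} 69.
\bibitem{MMV} J. K. MacKie-Mason and H. R. Varian (1995). Pricing the Internet. In B. Kahin and J. Keller (eds.), \textit{Public Access to the Internet}. MIT Press.
\bibitem{Naor} P. Naor (1969). The regulation of queue size by levying tolls. \textit{Econometrica} 37, 15--24.
\bibitem{Tong} C. Tong and S. Rajagopalan (2014). Pricing and operational performance in discretionary services. \textit{Production and Operations Management} 23, 689--703.
\bibitem{Vickrey} W. Vickrey (1961). Counterspeculation, auctions, and competitive sealed tenders. \textit{Journal of Finance} 16, 8--37.
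\bibitem{XGK} X. Xie, I. Gurvich and S. K\"u\c{c}\"ukyavuz (2025). Dynamic allocation of reusable resources: Logarithmic regret in overloaded networks. \textit{Operations Research} 73, 2097--2124.
\end{thebibliography}
\end{document}
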